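# STABILITY OF EXPONENTIAL SERIES DENSITY ESTIMATES ON AN INTERVAL, AND ITS FAILURE ON A CUBE

Claude

*Autonomous unpublished manuscript*

Let $\hat p$ be the maximum likelihood estimate among densities on $[-1,1]$ whose logarithm is a polynomial of degree at most $m$. The $n$ observations come from an arbitrary distribution $P$, and a fraction $\varepsilon$ of them may be altered at will. We show that with high probability, whenever $\hat p$ exists, its squared Hellinger distance from $P$ is at most $C(\max g/\min g)\{H^2(P,g)+m/n+\varepsilon\}$ for every $g$ in the model. The constant $C$ is absolute, and there is no growth condition on $m$. On a cube of dimension two or more the corresponding statement is false. An arbitrarily small contamination of the uniform distribution, depending on $m$, makes the fitted density asymptotically singular as $m\to\infty$.

*AMS subject classifications.* Primary 62G07, 62G35; secondary 41A10, 44A60.

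*Key words and phrases.* Exponential families, maximum entropy, Hellinger distance, contamination, Cauchy transform.

## 1. Introduction

Let $I=[-1,1]$, let $\mathscr P_m$ be the real polynomials of degree at most $m$, and let $\mathscr E_m$ be the probability densities on $I$ of the form $e^q$ with $q\in\mathscr P_m$. This is the canonical exponential family generated by the first $m$ Legendre polynomials. Write $\nu(s)=\int s\,d\nu$, identify densities with measures, and put
$$H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2,\qquad B(g)=\max_I g\big/\min_I g .$$

DEFINITION 1.1. For a probability measure $\nu$ on $I$, the maximizer of $\nu(\log p)$ over $p\in\mathscr E_m$, if there is one, is denoted by $p_m[\nu]$. When $\nu$ is the empirical measure of the data we write $\hat p_m$.

The maximizer exists if $\nu$ has more than $m/2+1$ points of support. It is unique, and it satisfies
$$\int_I s\,p_m[\nu]\,dx=\nu(s),\qquad s\in\mathscr P_m \tag{1.1}$$
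(Crain [8]). It is also the density of maximum entropy subject to (1.1).

Crain proved that $p_m[f]\to f$ in $L_1$ under a uniform convergence assumption on the expansions of $f$ and $\log f$. He also noted, with some surprise, that the method did well on a discontinuous density. We ask how far the data may depart from the model before the method fails.

There is reason to expect trouble. The estimate sees the data only through high order moments, and a contaminating atom of mass $\varepsilon$ at an endpoint moves the ordinary Legendre partial sum by order $\varepsilon\sqrt m$ in $L_1$. Nevertheless, Theorem 3.2 shows that
$$H^2(p_m[\nu],g)\le C\,B(g)\,H^2(\nu,g) \tag{1.2}$$
for all $m$, all $g\in\mathscr E_m$, and all $\nu$ for which $p_m[\nu]$ exists. Theorem 4.1 adds the sampling error $m/n$, without a logarithmic factor, and the fraction of corrupted observations. The bounds are informative when the distribution is close to a member of the family with moderate $B(g)$, and some such restriction is necessary (Remark 3.1). Theorem 5.1 shows that (1.2) fails on every cube of dimension at least two, even for uniform $g$.

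The closest earlier result is that of Barron and Sheu [3]. For the polynomial family they obtain the Kullback–Leibler rate $m^{-2\beta}+m/n$ when $\log f$ has $\beta\ge2$ square integrable derivatives and $m^3/n\to0$. Wu [17] treats smooth multivariate densities. Borwein and Lewis [4] prove $L_1$ convergence of $p_m[f]$ when $f$ has finite entropy. General theorems on sieve maximum likelihood (Wong and Shen [16], Kaji [12]) control misspecification through likelihood ratios, which excludes, for example, atoms in $P$. Straszak and Vishnoi [14] prove stability of maximum entropy distributions on finite sets, with constants polynomial in the dimension.

Oracle inequalities involving only the Hellinger distance are known for the $\rho$-estimators of Baraud, Birgé and Sart [1], [2]. Those bounds have no factor $B(g)$, but their general form for VC classes has a logarithm in the variance term. The $\rho$-estimators were introduced because maximum likelihood is in general not robust. Our results concern the unmodified maximum likelihood estimate, which solves a finite-dimensional concave problem.

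The letters $c,C$ denote positive constants, which are absolute in Sections 2–4 unless stated otherwise. We write $s_\pm=\max(\pm s,0)$. Standard facts on Hardy spaces and polynomial inequalities can be found in [10] and [9].

## 2. Truncation of polynomials

By (1.1), the test functions available for comparing $p$ and $g$ are the polynomials of degree $m$. The natural choice is $\log(p/g)$, but its high peaks must be removed without raising the degree. The next lemma does this.

The use of outer functions as cutoffs is familiar from the interpolation of Hardy spaces (see Kislyakov [13]). The bounded phase of a Cauchy transform was used in maximum entropy problems, for another purpose, by Budišić and Putinar [6]. The additional point here is a choice of phase that controls the cutoff against the weight $e^Q$, however concentrated that weight may be.

LEMMA 2.1. *There are absolute constants $\Lambda\ge2$ and $C$ with the following property. Let $Q\in\mathscr P_m$, let $E=\{x\in I:Q(x)>0\}$, and suppose $\mu=\int_Ee^Q\,dx\le1$. Then there is $r\in\mathscr P_m$, positive on $I$, such that*
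$$\int_E re^Q\,dx\le C\mu \tag{2.1}$$
*and, with $Y=r/(\Lambda+Q_-)$,*
$$\int_I\{(Y-1)^2+(Y^{-1}-1)^2\}\,dx\le C\mu. \tag{2.2}$$

PROOF. If $\mu=0$, take $r=\Lambda-Q$. Assume $\mu>0$. The analytic functions below are defined in the upper half-plane, and their values on $I$ are boundary values, taken almost everywhere.

*Step 1: auxiliary functions.* The map $\zeta=\log\{(1+z)/(1-z)\}$ takes the upper half-plane onto the strip $0<\operatorname{Im}\zeta<\pi$. It takes $x\in(-1,1)$ to a real number $\xi$, with $j=dx/d\xi=(1-x^2)/2$. Let $\sigma$ be the image of the measure $e^Q1_E\,dx$, and set
$$a_+=\int\frac{i\,d\sigma(t)}{\sinh((\zeta-t)/4)},\qquad a_-=\int\frac{d\sigma(t)}{\cosh((\zeta-t)/4)},\qquad \psi=\frac{\sqrt{a_+}-\sqrt{a_-}}{\sqrt{a_+}+\sqrt{a_-}}.$$
Both $a_\pm$ have positive real part. Therefore
$$|\psi|\le1,\qquad|\psi-1|\le2|a_-/a_+|^{1/2}. \tag{2.3}$$
On the line $\operatorname{Im}\zeta=\pi$ they are complex conjugates, so $\psi$ is purely imaginary on $\mathbb R\setminus I$. For real $\xi$ we have $a_->0$, $|a_-'|\le a_-/4$ and $\int a_-\,d\xi=4\pi\mu$.

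Let $\tau$ be the measure on $I$ that corresponds to $\sigma+a_-\,d\xi$, and put
$$S(z)=\int_I\frac{d\tau(y)}{y-z}.$$
The mass of $\tau$ is $(1+4\pi)\mu$. Its density is $O((1-x^2)^{-3/4})$, with a constant depending on $Q$, so $S$ belongs to the Hardy space of exponent $5/4$. On $I$,
$$\operatorname{Im}S=\pi(e^Q1_E+a_-/j),\qquad |\{|S|>t\}|\le C\mu/t\quad(t>0), \tag{2.4}$$
the second statement being Kolmogorov's weak type inequality. Write $\alpha=\arg S\in(0,\pi)$.

Let $u=z-\sqrt{z^2-1}$, with $|u|<1$. Then $\operatorname{Im}u<0$, and $u=e^{-i\theta}$ at $x=\cos\theta$, $0<\theta<\pi$. The function $w=-S/u$ omits $(-\infty,0]$, is positive on $\mathbb R\setminus I$, and has a positive limit at infinity. Using principal branches, define
$$\Phi=\frac{w}{(1+\sqrt w)^2}\Big(\log w+\frac i2\,u\psi\Big).$$
Then $\Phi$ is real on $\mathbb R\setminus I$, and
$$\Phi=\log(1+|w|)+O(1),\qquad|\Phi|\le C\min(|w|^{3/4},|w|^{1/8}). \tag{2.5}$$
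On $I$ we have $|w|=|S|$. Hence (2.4) gives, with $V=\operatorname{Im}\Phi$,
$$\operatorname{Re}\Phi\ge Q_+-C,\qquad|V|\le C,\qquad\int_I(|\Phi|^2+|\Phi|^4)\,dx\le C\mu. \tag{2.6}$$

*Step 2: the sign of $V$.* We claim that there are absolute constants $c_1\in(0,1/10)$ and $N$ such that, at points of $I$ where $|S|\ge N$,
$$\alpha\le c_1\ \Rightarrow\ V\le-c_1,\qquad\alpha\ge\pi-c_1\ \Rightarrow\ V\ge c_1. \tag{2.7}$$
Put $\theta'=\pi-\theta$. Uniformly as $|S|\to\infty$,
$$V=\alpha-\theta'-\tfrac12\operatorname{Re}(e^{i\theta'}\psi)+o(1).$$
If $\theta'\ge1$, the first implication in (2.7) follows from $|\psi|\le1$.

Suppose $\theta'<1$, so that $x<0$. If $y\in I$ corresponds to $t\in\mathbb R$, then
$$\frac j{y-x}=\frac1{e^{t-\xi}-1}+\frac j{1-x}.$$
For all real $s\ne0$ we have $1/(e^s-1)\le1/(4\sinh(s/4))$. Also, $|a_-'|\le a_-/4$ implies
$$\mathrm{p.v.}\int\frac{a_-(t)\,dt}{e^{t-\xi}-1}\le Ca_-(\xi).$$
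Indeed, the part $t<\xi-1$ is negative, the part $|t-\xi|\le1$ is controlled by the derivative bound, and the remaining part by $a_-(t)\le e^{(t-\xi)/4}a_-(\xi)$. It follows that
$$\operatorname{Re}S\le(|a_+|/4+Ca_-)/j+C .$$
If $|a_+|\le400a_-$, then (2.4) gives $\operatorname{Re}S\le C\operatorname{Im}S+C$. For $c_1$ small and $N$ large, this is incompatible with $\alpha\le c_1$ and $|S|\ge N$. Thus $|a_+|>400a_-$, and (2.3) yields
$$V\le c_1-\tfrac12(\cos1-\tfrac1{10})+o(1)\le-c_1 .$$

For the second implication, write $V=\theta-(\pi-\alpha)+\frac12\operatorname{Re}(e^{-i\theta}\psi)+o(1)$. By reflection, $-\operatorname{Re}S$ satisfies the same upper bound for $x>0$ as $\operatorname{Re}S$ does for $x<0$, and the same argument applies.

*Step 3: the polynomial.* Set $G=\Lambda+\Phi-Q$. Let $\gamma=\arg G$ on $I$ and $\gamma=0$ on $\mathbb R\setminus I$. By (2.6), an absolute $\Lambda\ge2$ can be fixed so that on $I$
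$$\operatorname{Re}G\ge(\Lambda+Q_-)/2,\qquad|\gamma|\le\min(|\Phi|,\,c_1/2,\,\pi/32).$$
Define
$$W(z)=\exp\Big(-\frac1\pi\int_I\frac{\gamma(y)\,dy}{y-z}\Big),\qquad r=GW .$$
We have $\arg W=-\gamma$ on $\mathbb R$, and $|\arg W|\le\pi/32$ in the half-plane. So $|W^{\pm8}|$ has the harmonic majorant $\sqrt2\operatorname{Re}W^{\pm8}$, and $W^{\pm1}$ converge to their boundary values in $L^8_{\rm loc}$. By Hölder's inequality and (2.5), the functions $r$ and $SW$ converge to theirs in $L^1_{\rm loc}$.

The boundary values of $r$ are real on all of $\mathbb R$, so $r$ extends by reflection to an entire function. It is $O(|z|^m)$ at infinity, and therefore $r\in\mathscr P_m$. On $I$ we have $r=|G||W|$.

The function $(W^2-W^{-2})^2$ is $O(|z|^{-2})$ at infinity, so its integral over $\mathbb R$ vanishes. Taking real parts,
$$\int_{\mathbb R}\{\cosh(4\log|W|)-1\}\cos4\gamma\,dx=\int_I(1-\cos4\gamma)\,dx\le C\mu .$$
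Thus $\Delta=\max(|W|,|W|^{-1})-1$ satisfies
$$\int_I(\Delta^2+\Delta^4)\,dx\le C\mu. \tag{2.8}$$
The same bound holds for $\Psi=|\Phi|+Q_+$. Since
$$Y=|W|\,\Big|1+\frac{\Phi-Q_+}{\Lambda+Q_-}\Big|$$
and the second factor is at least $1/2$, we have $|Y^{\pm1}-1|\le C(\Psi+\Delta+\Psi\Delta)$. This proves (2.2). In particular $1/r$ is square integrable, so $r$ has no zero on $I$.

*Step 4: the weighted bound.* At infinity, $SW=-\tau(I)/z+O(|z|^{-2})$. Contour integration gives
$$\int_I|S||W|\sin(\alpha-\gamma)\,dx=\int_I\operatorname{Im}(SW)\,dx=\pi\tau(I)\le C\mu. \tag{2.9}$$

Where $|S|\ge N$ we have $\sin(\alpha-\gamma)\ge c/|G|$. If $c_1<\alpha<\pi-c_1$, this follows from $|\gamma|\le c_1/2$ and $|G|\ge1$. Otherwise (2.7) shows that subtracting $\gamma$ moves $\alpha$ toward $\pi/2$, so that $\sin(\alpha-\gamma)\ge|\sin\gamma|\ge c_1/|G|$.

On $E$, put $L=\log(|S|e^{-Q})\ge0$. By (2.5), $|G|\le C+L$. Hence on $E\cap\{|S|\ge N\}$,
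$$re^Q=|G|e^{-L}|S||W|\le C|S||W|/|G|\le C\operatorname{Im}(SW).$$

Where $|S|<N$ we have $\operatorname{Im}(SW)\ge-|S||W||\gamma|\ge-C|W||S|^{7/4}$. On the same set $re^Q1_E\le C|W||S|^{7/4}$, because $|S|\ge\pi e^Q\ge\pi$ on $E$. Finally, $|W|\le2+\Delta^2$, so (2.4) and (2.8) give
$$\int_{|S|<N}|W||S|^{7/4}\,dx\le C\mu .$$
These estimates and (2.9) prove (2.1). ∎

## 3. Stability in the canonical exponential family

We first convert Lemma 2.1 into a polynomial test between two members of the family.

THEOREM 3.1. *For all $m$ and all $p,g\in\mathscr E_m$ there is $r\in\mathscr P_m$, positive on $I$, with*
$$\int_I(rp+g/r)\,dx\le2-c\,H^2(p,g)/B(g). \tag{3.1}$$

PROOF. Write $B=B(g)$ and $\ell=\log(p/g)\in\mathscr P_m$. Let $\kappa=C_1B$, where $C_1$ is a large absolute constant, and let $\lambda=\Lambda+\kappa$. Put $Q=\ell-\kappa$, so that $E=\{\ell>\kappa\}$, and set
$$M=\int_Ep\,dx,\qquad h^2=\int_{I\setminus E}(\sqrt p-\sqrt g)^2\,dx .$$
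Then $H^2(p,g)\le M+h^2$. The quantity $\mu$ of Lemma 2.1 satisfies
$$\mu\max g\le Be^{-\kappa}M. \tag{3.2}$$
Since $\max g\ge1/2$, we have $\mu\le1$ for large $C_1$. Let $r$ be the polynomial of Lemma 2.1 divided by $\lambda$. Thus
$$r=Yr_0,\qquad r_0=1-\min(\ell,\kappa)/\lambda\ge\Lambda/\lambda .$$
We must bound $J=\int_I\{(r-1)p+(r^{-1}-1)g\}\,dx$.

Since $|E|\le\mu$, relations (2.1), (2.2) and (3.2) show that the contribution of $E$ is at most
$$-M+CBM/\lambda+C\lambda Be^{-\kappa}M .$$

Off $E$, the integrand equals $g$ times
$$-\frac\ell\lambda\Big(e^\ell-\frac\lambda{\lambda-\ell}\Big)+(Y-1)(r_0e^\ell-r_0^{-1})+(Y+Y^{-1}-2)r_0^{-1}. \tag{3.3}$$
For $0\le\ell\le\kappa$ we have $\lambda/(\lambda-\ell)\le1+\ell/2$. For $\ell=-t<0$,
$$t\Big(\frac\lambda{\lambda+t}-e^{-t}\Big)\ge t\Big(\frac2{2+t}-\frac1{1+t}\Big)\ge\frac{\min(t,1)^2}6 .$$
So in both cases the first term of (3.3) is at most $-c(e^{\ell/2}-1)^2/\lambda$, and it contributes at most $-ch^2/\lambda$. By (2.2) and (3.2), the third term contributes at most $C\lambda Be^{-\kappa}M$.

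For the second term we use
$$(r_0e^\ell-r_0^{-1})^2\le Ce^\kappa\lambda^{-2}(e^{\ell/2}-1)^2,\qquad\ell\le\kappa. \tag{3.4}$$
When $\ell\le1$, the left side is at most $C\min(\ell^2,1)$. When $1\le\ell\le\kappa$, the function $(\lambda-\ell)^2e^\ell$ is increasing, so the left side is at most $2\Lambda^2\lambda^{-2}e^{\kappa+\ell}+2\lambda^2$. This proves (3.4). By the Cauchy–Schwarz inequality, (2.2) and (3.2), the second term contributes at most
$$C\sqrt{BM}\,h/\lambda\le M/4+CBh^2/\lambda^2 .$$

For $C_1$ large, the sum of these bounds gives $J\le-M/2-ch^2/(2\lambda)$. Since $\lambda\le CB$, this proves (3.1). ∎

THEOREM 3.2. *Let $\nu$ be a probability measure on $I$ for which $p_m[\nu]$ exists. Then for every $g\in\mathscr E_m$,*
$$H^2(p_m[\nu],g)\le C\,B(g)\,H^2(\nu,g).$$

PROOF. Take $r$ from Theorem 3.1 with $p=p_m[\nu]$, and put $v=(r-1)/(r+1)$. Then
$$|v|<1,\qquad r\ge1+2v,\qquad1/r\ge1-2v+v^2 .$$
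By (1.1) we have $\int rp\,dx=\nu(r)$, so
$$c\,H^2(p_m[\nu],g)/B(g)\le2(g-\nu)(v)-g(v^2). \tag{3.5}$$
Let $P$ be any probability measure on $I$. Relative to a dominating measure, $P-g=2\sqrt g(\sqrt P-\sqrt g)+(\sqrt P-\sqrt g)^2$. Therefore
$$2|(g-P)(v)|\le\tfrac12g(v^2)+10H^2(P,g). \tag{3.6}$$
Apply (3.6) with $P=\nu$. ∎

REMARK 3.1. The constant must depend on $g$. Take $m=2$, let $g$ be a centered truncated normal density with variance tending to zero, and let $\nu$ mix $g$ with a fixed proportion $\varepsilon$ of the uniform distribution. Then $H^2(\nu,g)\le2\varepsilon$. However, $p_2[\nu]$ converges to a fixed density, so $H^2(p_2[\nu],g)\to2$. We do not claim that linear dependence on $B(g)$ is best possible.

## 4. Estimation

In view of (3.5), it remains to control the empirical process on
$$\mathscr V_m=\{s/(s+2):\ s\in\mathscr P_m,\ s>-1\text{ on }I\}.$$
Put $D=m+1$. This is a VC subgraph class of index at most $D+2$. Its $\eta$-covering numbers in $L_2(P)$ are therefore at most $(C/\eta)^{CD}$ for every probability measure $P$ and $0<\eta\le1$ ([15], Theorem 2.6.7).

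Using that bound directly would cost a factor $\log(n/m)$. We localize it by adapting to real-valued functions a subsampling argument of Zhivotovskiy and Hanneke [18]. The two martingale estimates follow Hanneke [11], and the use of leverages relative to a random subsample follows Cohen et al. [7].

LEMMA 4.1. *Let $P$ be a probability measure on $I$ and let $0<\eta\le\delta\le1$. Every $\eta$-separated subset of $\{v\in\mathscr V_m:P(v^2)\le\delta^2\}$ in $L_2(P)$ has at most $(C\delta/\eta)^{CD}$ elements.*

PROOF. By the global bound we may assume $\delta<1/10$. Draw $Y_1,\dots,Y_N$ independently from $P$, where $N=\lceil D/\delta^2\rceil$. For $s\in\mathscr P_m$ put
$$\|s\|_i^2=\sum_{j\le i}s(Y_j)^2,\qquad k_i(x)=\sup\{s(x)^2:\|s\|_i\le1\},\qquad\theta_i=P(\min(k_i,1)).$$
The $\theta_i$ are nonincreasing. Let $Z_i=\min(k_{i-1}(Y_i),1)$ and $Z=\sum_{N/2<i\le N}Z_i$.

We have $Z_i\le2k_i(Y_i)$. The numbers $k_i(Y_j)$, $j\le i$, are the diagonal entries of a projection of rank at most $D$. Condition on the unordered sample $\{Y_1,\dots,Y_i\}$ and on $Y_{i+1},\dots,Y_N$. This fixes $Z_{i+1},\dots,Z_N$, and by exchangeability the conditional mean of $Z_i$ is at most $2D/i$. It follows that $Ee^Z\le e^{CD}$.

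In the forward direction, $E(e^{-Z_i}\mid Y_1,\dots,Y_{i-1})\le e^{-\theta_{i-1}/2}$, and hence $Ee^{N\theta_N/4-Z}\le1$. The Cauchy–Schwarz inequality gives $Ee^{N\theta_N/8}\le e^{CD}$. Consequently
$$\Pr\{\theta_N>C\delta^2\}\le e^{-36D}/4. \tag{4.1}$$

Let $v=s/(s+2)$ belong to the separated set. Then $P(\min(s^2,1))\le9\delta^2$. The probability that all $|s(Y_i)|\le1$ is therefore at least $e^{-36D}$. Given this event, the mean of $\|s\|_N^2$ is at most $36D$. So $\Pr\{\|s\|_N^2\le72D\}\ge e^{-36D}/2$. By (4.1) and averaging, there is a realization in which $\theta_N\le C\delta^2$ and a proportion at least $e^{-36D}/4$ of the separated set satisfies $\|s\|_N^2\le72D$.

Fix that realization and let $T=\{k_N>1\}$. Since $P(T)\le C\delta^2$, the global bound covers the restrictions of $\mathscr V_m$ to $T$ by $(C\delta/\eta)^{CD}$ balls of radius $\eta/8$.

Off $T$, polynomials with $\|s\|_N=0$ vanish. The trace of the form $P(s^21_{T^c})$ relative to $\|s\|_N^2$ is $P(k_N1_{T^c})\le C\delta^2$. Hence the restrictions of $\{\|s\|_N^2\le72D\}$ to $T^c$ form an ellipsoid with semiaxes $b_1,\dots,b_D\ge0$ satisfying $\sum b_i^2\le CD\delta^2$. By a volume comparison and the inequality of the means, its $\eta/16$-covering number is at most
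$$C^D\prod_i(1+b_i/\eta)\le(C\delta/\eta)^D .$$
The map $s\mapsto s/(s+2)$ is 2-Lipschitz on $(-1,\infty)$. Multiplying the two covering numbers by $4e^{36D}$ completes the proof. ∎

LEMMA 4.2. *Let $P_n$ be the empirical measure of $n$ independent observations from $P$, and let $t\ge0$. With probability at least $1-e^{-t}$,*
$$(P-P_n)(v)\le\tfrac18P(v^2)+C(m+t)/n\qquad\text{for all }m\ge1\text{ and }v\in\mathscr V_m .$$

PROOF. Fix $m$. Let $\mathcal R$ be the expected Rademacher supremum over $\{v\in\mathscr V_m:P(v^2)\le\delta^2\}$, and let $\hat\delta^2$ be the supremum of $P_n(v^2)$ over this class. Dudley's entropy bound, with Lemma 4.1 applied to $P_n$, gives $\mathcal R\le C\sqrt{D/n}\,E\hat\delta$. Symmetrization and contraction give $E\hat\delta^2\le\delta^2+C\mathcal R$. Thus $\mathcal R\le C(\delta\sqrt{D/n}+D/n)$.

By symmetrization and Talagrand's inequality [5], with probability at least $1-e^{-x}$ the supremum of $P-P_n$ over the class is at most
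$$C\big\{\delta\sqrt{(D+x)/n}+(D+x)/n\big\}.$$
Take $\delta^2=2^k(D+t)/n$ and $x=t+m+k+1$ for $k=0,1,\dots$. The last expression is then at most $\delta^2/16+C(D+t)/n$. For each $v$, use the least $k$ with $P(v^2)\le\delta^2$. The exceptional probabilities, summed over $k$ and $m$, total at most $e^{-t}$. ∎

THEOREM 4.1. *Let $X_1,\dots,X_n$ be independent with an arbitrary distribution $P$ on $I$, and let $t\ge0$. The following holds on an event of probability at least $1-e^{-t}$. For every $m\ge1$, every $\varepsilon\ge0$, and every data set obtained by replacing at most $\varepsilon n$ of the $X_i$ by other points of $I$, the estimate $\hat p_m$, if it exists, satisfies*
$$H^2(\hat p_m,P)\le C\inf_{g\in\mathscr E_m}B(g)\Big\{H^2(P,g)+\frac{m+t}n+\varepsilon\Big\}. \tag{4.2}$$

PROOF. Let $\nu$ be the empirical measure of the altered data. Fix $g$ and take $v\in\mathscr V_m$ as in (3.5). We have $|(P_n-\nu)(v)|\le2\varepsilon$ and $P(v^2)\le2g(v^2)+2H^2(P,g)$. On the event of Lemma 4.2, therefore,
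$$2(P-\nu)(v)\le\tfrac12g(v^2)+\tfrac12H^2(P,g)+C(m+t)/n+4\varepsilon .$$
Add (3.6) and substitute in (3.5). The terms in $g(v^2)$ cancel, leaving the required bound for $H^2(\hat p_m,g)$. The triangle inequality gives (4.2). ∎

Since the event does not depend on $m$, the degree in (4.2) may be chosen from the data.

COROLLARY 4.1. *Suppose $P$ has a density $f$ with $\log f$ bounded, and $(1-\varepsilon)n>m/2+1$. Then $\hat p_m$ exists almost surely.*

*(i) If $\log f$ is Hölder of order $\beta>0$, then $EH^2(\hat p_m,f)\le C'(m^{-2\beta}+m/n+\varepsilon)$.*

*(ii) If $\log f$ has bounded variation, then $EH^2(\hat p_m,f)\le C'(m^{-1}+m/n+\varepsilon)$.*

*Here $C'$ depends only on the supremum norm of $\log f$, together with $\beta$ and its Hölder norm in (i), or its variation in (ii).*

PROOF. The unaltered observations are almost surely distinct, which gives existence. In case (i), Jackson's theorem provides $q\in\mathscr P_m$ with $\|q-\log f\|_\infty\le C'm^{-\beta}$. In case (ii), convolve $\log f(\cos\theta)$ with the positive Jackson kernel. This provides $q$ with $\|q\|_\infty\le\|\log f\|_\infty$ and $\|q-\log f\|_1\le C'/m$. Apply (4.2) with $g=e^q/\int e^q$ and integrate the tail bound. ∎

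REMARK 4.1. With $\varepsilon=0$ and $m\asymp n^{1/(2\beta+1)}$, part (i) gives the minimax rate $n^{-2\beta/(2\beta+1)}$ for every $\beta>0$. For small $\beta$ this uses degrees close to $n$. Part (ii) covers the split-uniform example of [8].

## 5. Several dimensions

Now let $d\ge2$, and let $\mathscr P_m^d$ be the polynomials of total degree at most $m$ on $I^d$. Define $p_m[\nu]$ and $\hat p_m$ as before. The usual coercivity argument shows that $p_m[\nu]$ exists if $\nu(|q|)>0$ for every nonzero $q\in\mathscr P_m^d$.

Write $z=(x,y)$ with $x\in I$ and $y\in I^{d-1}$. Let $U$ be the uniform distribution on $I^d$, let $\omega_1$ be the arcsine distribution on $I$, and let $\omega=\omega_1^{\otimes d}$. For $s\in\mathscr P_m$ put
$$\mathcal T(s)=\max_{|u|\le1/2}\big|u^m\,s\big((u+u^{-1})/2\big)\big| .$$
This measures the Chebyshev coefficients of degree close to $m$.

The contamination will consist of a heavy atom, a light cloud of atoms near it, and light atoms along the line through both. The likelihood rewards a peak at the heavy atom that is higher than the cloud permits. Lemma 5.1 shows that the atoms on the line allow such a difference in height only when $\mathcal T$ is large. Lemma 5.2 shows that a large $\mathcal T$ is felt throughout the cube.

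LEMMA 5.1. *Fix $\kappa,\vartheta\in(0,1)$. For all large $m$ there are a point $x_*\asymp m^{-9/8}$, a probability measure $h$ on $I$ with at most $m$ atoms, each of mass at least $cm^{-9/8}$, and a polynomial $R\in\mathscr P_m$, nonnegative on $I$, with the following properties.*

*(i) $R$ vanishes at $0$ and on the support of $h$. Moreover $1\le R\le20$ on $[x_*/2,3x_*/2]$, and $\omega_1(R)\le\vartheta$.*

*(ii) Every $s\in\mathscr P_m$ that is nonnegative on $I$ satisfies*
$$s(x_*)-s(0)\le\kappa\{s(0)+h(s)\}+C\,\mathcal T(s).$$

*The constants may depend on $\kappa$ and $\vartheta$.*

PROOF. We shall choose a small $\eta>0$ and then a large integer $j$. Let $l$ be the largest odd integer with $2l+2j\le m$, and put $t=1-m^{-1/2}$. Let $A(u)$ be the Taylor polynomial of degree $l-1$ of $(1+tu^2)^{-1/4}$. On the closed unit disc, the remainder and its derivative are $O(e^{-c\sqrt m})$. Hence $A=(1+o(1))(1+tu^2)^{-1/4}$ and $|A'/A|\le\sqrt m$ there.

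Define an odd polynomial $F$ of degree $l$ by
$$F(\cos\theta)=\operatorname{Re}\{e^{-il\theta}A(e^{i\theta})\}=|A|\cos(l\theta-\arg A),$$
and put
$$w(u)=u^lF\big((u+u^{-1})/2\big)=\tfrac12\{A(u)+u^{2l}A(1/u)\}.$$
The phase $l\theta-\arg A$ has derivative $l(1+o(1))$. So $w$ has $2l$ simple zeros $u_k$ on the unit circle, with spacing of order $1/m$, and $|w'(u_k)|=(1+o(1))\,l|A(u_k)|$. One of these zeros is $u_0=i$.

Set $x_*=\eta/(lA(i))\asymp m^{-9/8}$. For $|x|\le2x_*$ we have $|F(x)|=(1+o(1))\eta|x|/x_*$. Take
$$R=8\eta^{-2}F^2(1-x^2)^j .$$
Then $1\le R\le20$ on $[x_*/2,3x_*/2]$. Since $F(x)^2\le C|x|^{-1/2}$ with $C$ absolute, we have $\omega_1(R)\le\vartheta$ once $j$ is large in terms of $\eta$ and $\vartheta$.

Let $s\ge0$ on $I$, $s\not\equiv0$. By the Fejér–Riesz theorem, $s(\cos\theta)=|a^*(e^{i\theta})|^2$ for a polynomial $a^*$ of degree at most $m$ with no zeros in the open disc. Put $a(u)=u^m\overline{a^*(1/\bar u)}$. In the disc, $|a|\le|a^*|$ and $aa^*=u^ms((u+u^{-1})/2)$. Thus $|a|^2\le\mathcal T(s)$ for $|u|\le1/2$.

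Let $J=m+1-2l\le2j+4$. Expand $a/(u^Jw)$ in partial fractions and evaluate at $u_*=e^{i\arccos x_*}$. The first $J$ Taylor coefficients of $1/w$ are those of $2(1+tu^2)^{1/4}$, so they are bounded. We obtain
$$\sqrt{s(x_*)}\le\sum_k\ell_k\sqrt{s(\operatorname{Re}u_k)}+C_j\sqrt{\mathcal T(s)},\qquad\ell_k=\frac{|w(u_*)|}{|w'(u_k)|\,|u_*-u_k|}.$$
Here $\ell_0=1+o(1)$, and every $\ell_k\ge c\eta m^{-9/8}$. Since $|A(u)|^{-1}\le C(m^{-1/2}+|u-i|)^{1/4}$, we also have
$$\sum_{k\ne0}\ell_k\le C\eta\sum_{k=1}^m\frac{(m^{-1/2}+k/m)^{1/4}}k\le C\eta ,$$
with $C$ absolute. Let $h$ put mass proportional to $\ell_k$ at $\operatorname{Re}u_k$, $k\ne0$. Then (i) holds, and
$$\sqrt{s(x_*)}\le(1+o(1))\sqrt{s(0)}+C\eta\sqrt{h(s)}+C_j\sqrt{\mathcal T(s)} .$$
Squaring gives (ii), provided $\eta$ is small in terms of $\kappa$. ∎

LEMMA 5.2. *Let $q_m\in\mathscr P_m^d$. Suppose that $\omega(|q_m|)$ is bounded and that $\mathcal T(q_m(\cdot,0))$ is bounded away from zero. Then $\omega\{|q_m|\le\delta_m\}\to0$ whenever $\delta_m\to0$.*

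PROOF. Write
$$F_m(u,y)=u^mq_m\big((u+u^{-1})/2,\,y\big)=\sum_ka_k(y)u^k .$$
Because the total degree is at most $m$, the polynomial $a_k$ has degree at most $k$. Also $|a_k(y)|\le N_m(y)$, where $N_m(y)=\int|q_m(x,y)|\,d\omega_1(x)$. Nikolskii's inequality gives $\|a_k\|_\infty\le C(2k+1)^{d-1}$. By Bernstein's growth estimate, $|a_k|\le C(2k+1)^{d-1}(5/4)^k$ on a fixed product of ellipses surrounding $I^{d-1}$.

So the $F_m$ are uniformly bounded for $|u|<2/3$ and $y$ in this product. Every subsequence has a further subsequence converging locally uniformly to an analytic function $F$. By hypothesis, $F(u_0,0)\ne0$ for some $|u_0|\le1/2$. Hence $F(u_0,y)\ne0$ for almost every $y\in I^{d-1}$.

The Poisson kernel at $u_0$ lies between $1/3$ and $3$. Subharmonicity of $\log|F_m(\cdot,y)|$ therefore gives
$$\tfrac13\int(\log|q_m(x,y)|)_-\,d\omega_1(x)\le3N_m(y)-\log|F_m(u_0,y)| .$$
Along the subsequence, the right side is bounded in $\omega_1^{\otimes(d-1)}$-probability. The assertion follows from Markov's inequality. ∎

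THEOREM 5.1. *Let $d\ge2$ and $0<\varepsilon<1/2$. There are finitely supported probability measures $\pi_m$ on $I^d$ such that*
$$\nu_m=(1-2\varepsilon)U+\varepsilon\omega+\varepsilon\pi_m$$
*satisfies $H^2(p_m[\nu_m],U)\to2$ as $m\to\infty$.*

*Moreover, suppose $m=m_n\to\infty$ and $m^d\log m/n\to0$. Then the estimate $\hat p_m$ based on $n$ independent observations from $\nu_m$ exists with probability tending to one, and $H^2(\hat p_m,U)\to2$ in probability.*

PROOF. In this proof $C$ depends only on $d$. We shall choose $\alpha>0$ small, and then $\kappa>0$ small, both depending only on $d$. Apply Lemma 5.1 with $\vartheta=\alpha\varepsilon$, and regard $h$ as a measure on the $x$-axis. Put
$$L=\log m,\qquad b=m^{-5/4},\qquad z_*=(x_*,0),\qquad k=4d+4 .$$
Let $h'$ be uniform on the grid $\Gamma=z_*+(b/k)\{0,\dots,k\}^d$, and define
$$\pi_m=(1-2\alpha)\delta_0+\alpha h+\alpha h' .$$

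*Step 1: reduction to a deterministic statement.* Let $\gamma_0=(1-2\varepsilon)U+\varepsilon\omega$, so that $\varepsilon\omega\le\gamma_0\le C\omega$. We prove the conclusion for any probability measures $\nu=\gamma+\varepsilon\pi$ such that $\gamma\ge0$, $\pi=(1+o(1))\pi_m$ uniformly over the atoms, and
$$|\gamma(q_\pm)-\gamma_0(q_\pm)|\le o(1)\,\omega(|q|)\qquad\text{uniformly in }q\in\mathscr P_m^d. \tag{5.1}$$

This includes $\nu_m$. It also includes the empirical measure, with probability tending to one. Indeed, each atom of $\pi_m$ has expected count at least of order $m^{7/8}$, so Chernoff's bound applies to $\pi$.

To check (5.1), use the angular coordinates $z_i=\cos\theta_i$, and partition them into cubes $K$ of side of order $\delta/m$. Let $\delta\to0$ so slowly that $n\delta^d/(m^d\log(m/\delta))\to\infty$. By Chernoff's bound, with probability tending to one, every cube has empirical mass $(1+o(1))\gamma_0(K)$ from the component $\gamma_0$. Writing $q$ as its convolution with a smooth reproducing kernel of width $1/m$ gives the Marcinkiewicz–Zygmund estimate
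$$\sum_K\omega(K)\operatorname{osc}_Kq\le C\delta\,\omega(|q|).$$
These two facts imply (5.1).

*Step 2: preliminary bounds.* By (5.1), $p_m[\nu]=e^q$ exists. Comparison with the uniform density gives $\nu(q)\ge-C$. Hence $\omega(|q|)\le C\varepsilon^{-1}(1+\max q_+)$. Nikolskii's inequality gives $\|q\|_\infty\le(2m+1)^d\omega(|q|)$. Markov's derivative inequality and $\int e^q=1$ give
$$\max q\le C+d\log(1+m^2\|q\|_\infty).$$
Consequently, for large $m$ and with $C_0=d(d+2)+1$,
$$s:=C_0L-q\ge0,\qquad\omega(|q|)\le CL/\varepsilon,\qquad\|q\|_\infty\le m^{d+1}. \tag{5.2}$$
The density of $\omega$ lies in $L_{3/2}$, so Hölder's inequality gives $\omega(e^{q/3})\le C$. By (5.1),
$$\gamma(q_+)=o(L). \tag{5.3}$$

*Step 3: the fitted density is high at the origin.* Choose an odd integer $N\asymp m$ with $8dN+6\le m$, and let $T_N$ be the Chebyshev polynomial. Set
$$G=\prod_{i=1}^d\Big(\frac{T_N(z_i)}{Nz_i}\Big)^8,\qquad Z=b^{-6}|y|^2(x-x_*)^4,\qquad M=\Big(\frac{5d}4+\frac1{16}\Big)L,$$
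and consider the competitor
$$q^*=G(M-Z)-MR(x)\in\mathscr P_m^d .$$
We have $G(0)=1$ and $0\le G\le\prod_i\min(1,|Nz_i|^{-8})$. Hence $\omega(GZ)=O(b^{-6}m^{-6-d})=o(1)$.

Always $q^*\le M$. Furthermore, $q^*>0$ requires both $|x-x_*|>x_*/2$ and $|y|<\sqrt M\,b^3(x-x_*)^{-2}$. The volume of this set is at most
$$CM^{(d-1)/2}b^{3(d-1)}x_*^{3-2d}=m^{-3d/2+3/8+o(1)}=o(e^{-M}),$$
where the last step uses $d\ge2$. So $\int e^{q^*}\le C$.

We also have $q^*(0)=M$, $q^*\ge0$ on the support of $h$, and $q^*\ge-21M$ on $\Gamma$. Finally, (5.1) gives $\gamma(q^*)\ge-\gamma(GZ+MR)\ge-C\alpha\varepsilon L$. The maximality of $q$ now yields
$$\nu(q)\ge\nu(q^*)-C\ge\varepsilon(M-C\alpha L).$$
By (5.3), $\pi(q)\ge M-C\alpha L$. Since $s\ge0$, it follows that $\pi_m(s)\le C_0L-M+C\alpha L$. For small $\alpha$ we conclude that
$$q(0)\ge\Big(\frac{5d}4+\frac1{20}\Big)L,\qquad s(0)+h(s)+h'(s)\le CL/\alpha. \tag{5.4}$$

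*Step 4: it is lower at $z_*$.* By (5.2) and Bernstein's interior derivative inequality, the Taylor polynomial of $s$ of degree $k$ at $z_*$ approximates $s$ on $z_*+[0,b]^d$ with error $O((mb)^{k+1}m^{d+1})=o(1)$. By (5.4), this Taylor polynomial is $O(L)$ on $\Gamma$. Its degree is fixed, so its gradient is $O(L/b)$ on the cube. Thus $q\ge q(z_*)-2$ on a cube with side of order $b/L$. Since $\int e^q=1$,
$$q(z_*)\le\frac{5d}4L+o(L).$$

*Step 5: conclusion.* For large $m$ we now have $s(z_*)-s(0)\ge L/30$. Choose $\kappa$ so that $\kappa\{s(0)+h(s)\}\le L/60$, which (5.4) permits. Lemma 5.1 (ii) shows that $\mathcal T(s(\cdot,0))/L$ is bounded away from zero. The constant $C_0L$ contributes only $2^{-m}C_0L$ to $\mathcal T$, so the same is true of $\mathcal T(q(\cdot,0))/L$.

Apply Lemma 5.2 to $q/L$. It shows that $|q|>\sqrt L$ outside a set whose measure tends to zero. The set $\{q>\sqrt L\}$ has Lebesgue measure at most $e^{-\sqrt L}$. Hence $e^q\to0$ in measure. Since $e^{q/2}$ is bounded in $L_2$, it follows that $\int e^{q/2}\to0$, which says that $H^2(e^q,U)\to2$. ∎

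REMARK 5.1. In Theorem 5.1 we have $H^2(\nu_m,U)\le4\varepsilon$, and the uniform density belongs to the family for every $m$, with $B=1$. So neither Theorem 3.2 nor Theorem 4.1 holds for $d\ge2$ with a constant independent of $m$. On the interval, every contamination of the uniform distribution of mass $2\varepsilon$ leaves the fitted density within squared Hellinger distance $C\varepsilon$ of it, at every degree.
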